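# From Covers to Graphs: The Memory Needed to Track a POMDP with a Given Covering Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the reachable beliefs of a partially observable Markov decision process (POMDP) can be covered by $N$ balls of radius $\delta$. Earlier work proposed using these balls as the nodes of an AND/OR graph that predicts observations. We ask how many nodes such a graph really needs. With $m$ action-observation pairs and average KL error $\varepsilon\ge\delta$, we show that for large $N$ the worst-case answer is $(1+N\delta)^{(\ln m)/\varepsilon}$, up to a power of $N$ that depends on neither $\varepsilon$ nor $\delta$. There is thus a threshold at $\delta=1/N$. A finer cover yields graphs of a fixed polynomial size for every fixed accuracy. A cover of radius $N^{-0.99}$ does not. For squared error, the leading constant in the exponent is halved. No contraction, mixing or observability assumption is used.

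## Introduction

The covering number of the reachable belief space is an established measure of POMDP difficulty. It bounds the cost of approximate planning (Hsu, Lee, and Rong 2007) and has recently been applied to offline evaluation (Zhu and Lu 2026). Zhang, Littman, and Chen (2012) brought it to learning without reset. Their argument passes through an *AND/OR graph* with one node for each ball of the cover. An agent follows the edges labeled by its actions and observations and reads its predictions from the current node.

A cover and a graph do different jobs. A cover gives every belief a short approximate name. A graph must compute the next name from the current one, forever, without seeing the true belief. Rounding eventually makes it lose its place, and it must then recover using only its own nodes. *How large must the graph be, given the size of the cover?*

We show that, for fixed $\varepsilon$, large $N$ and all $\delta\le\varepsilon$, the worst-case number of nodes $G$ satisfies

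$$N^{-C}(1+N\delta)^{(\ln m)/\varepsilon}\;\le\;G\;\le\;N^{C}(1+N\delta)^{(\ln m)/\varepsilon},\qquad C=4+\log_2 m .$$

The product $N\delta$ has an intuitive reading. The graph loses its place about once every $1/\delta$ rounds and has $N$ candidates to search, so it must screen about $N\delta$ of them per round. Remembering $w$ steps costs $m^w$ nodes and screens about $e^{\varepsilon w}$ candidates.

The closest earlier result is due to Sharan et al. (2018). For a hidden Markov model with state set $S$, they show that a window of $(\ln|S|)/\varepsilon$ steps achieves error $\varepsilon$. Their lower bounds concern window predictors and, under hardness assumptions, efficient learners. Our upper bound does not depend on $|S|$, and our lower bound holds unconditionally for every graph, with a matching leading constant.

Marzen and Crutchfield (2017) bound the number of predictive features by covering the beliefs, without requiring recursive updates. Kara and Yüksel (2022) obtain finite-memory approximations under filter stability. Feng and Meng (2026) construct finite recursive predictors for models with positive transitions, where rounding errors contract. They also separate the cost of describing a sliding-window count from the cost of maintaining it. To our knowledge, neither the worst-case size of a graph in terms of a cover nor the threshold at $1/N$ has appeared before.

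## Preliminaries

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, and an initial belief $b_0$. Rewards play no role here. We assume $\{0,1\}\subseteq Z$ and put $m=|A||Z|$. A *word* is a sequence of action-observation pairs, and $b^h$ is the belief reached from $b$ after the word $h$. The set of beliefs reachable from $b_0$ is $\mathcal R(b_0)$.

As in Zhang, Littman, and Chen (2012), actions are chosen uniformly at random. Let $P_b$ be the resulting law of words from $b$, and let TV denote total variation distance. Then

$$P_b(hh')=P_b(h)P_{b^h}(h'),\qquad \mathrm{TV}(P_b,P_{b'})\le\tfrac12\|b-b'\|_1. \tag{1}$$

**Definition 1.** *The covering number $|C_{\mathcal R}(\delta)|$ is the least number of beliefs, called centers, such that each point of $\mathcal R(b_0)$ is within $L^1$ distance $\delta$ of a center.*

**Definition 2.** *A graph has a finite node set $V$, an initial node, an edge map $V\times A\times Z\to V$, and a distribution $\hat P(\cdot|\omega,a)$ on $Z$ for each node $\omega$ and action $a$. Let $\omega_t$ and $b_t$ be the node and the belief at time $t$. The KL error and the squared error of the graph are the upper limits of the time averages of, respectively,*

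$$\mathbf E\,\mathrm{KL}\big(P(\cdot|b_t,a_{t+1})\,\big\|\,\hat P(\cdot|\omega_t,a_{t+1})\big)\quad\text{and}\quad\mathbf E\big[P(z_{t+1}|b_t,a_{t+1})-\hat P(z_{t+1}|\omega_t,a_{t+1})\big]^2 .$$

The second criterion is the one used by Zhang, Littman, and Chen. By Pinsker's inequality, it is at most half of the first.

Let $G_{\rm KL}(N,\delta,\varepsilon)$ be the least $G$ such that every POMDP over $A,Z$ with $|C_{\mathcal R}(\delta)|\le N$ has a graph with at most $G$ nodes and KL error at most $\varepsilon$. Define $G_{\rm sq}$ likewise. The graph may be designed with full knowledge of the POMDP.

Throughout, $\log$ has base 2, KL is in nats, and $\lambda=\lceil\log N\rceil$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with $A,Z,\varepsilon$ fixed, uniformly in $\delta$ and in the POMDP. All proofs are in the Appendix.

## Algorithms for Building a Graph from a Cover

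This section gives one construction for coarse covers and another for fine covers. Both divide time into *rounds* of $w$ steps and store the word seen so far in the round, which takes at most $m^w$ values. Both predict with the conditional probabilities of a law $Q$ on words. By the chain rule, the total expected KL loss from belief $b$ is then at most $\mathrm{KL}(P_b\|Q)$.

We list exactly $N$ centers, with repetition if needed, and write $\bar P=\frac1N\sum_cP_c$.

### The Window Graph

The first graph forgets everything between rounds. The mixture $\bar P$ alone is not enough, because the true belief can produce words that no center explains. We therefore let the mixture restart within a round, as in coding for piecewise stationary sources (Willems 1996). Put $Q_0=1$ and, for words of length $j$,

$$Q_j(h)=\frac1{j+1}\Big[\bar P(h)+\sum_{i=1}^j\bar P(h_{<i})\,\frac1m\,Q_{j-i}(h_{>i})\Big]. \tag{2}$$

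The window graph predicts each round with $Q_w$.

**Proposition 1.** *If $\delta\le1$, then $G_{\rm KL}(N,\delta,\varepsilon)\le N^{\frac{\ln m}{(1-\delta/2)\varepsilon}+o(1)}$.*

### The Challenger Graph

Now let $\delta\le\lambda^{-9}$. Replace each center by a reachable belief in its ball, so that the centers are reachable and the radius is $2\delta$. For a word $h$ of length $w$, let $\mathrm{next}(c,h)$ be a center within $2\delta$ of $c^h$, chosen arbitrarily if $P_c(h)=0$. The *rounded process* $\tilde P_c$ draws a word $h$ from $P_c$, moves to $\mathrm{next}(c,h)$, and repeats. We call its current center the *truth*.

Lemma 1 is the usual accumulation of rounding errors, as in Hsu, Lee, and Rong (2007).

**Lemma 1.** *If $\|b-c\|_1\le2\delta$, then $P_b$ and $\tilde P_c$ are within TV distance $M\delta$ over $M$ rounds.*

The graph must therefore find the truth in far fewer than $1/\delta$ rounds. Algorithm 1 keeps an incumbent center and one challenger, a pattern familiar from low-memory selection (Assadi and Wang 2020). It rests on a dichotomy. *Either $\bar P$ predicts a round well, or a sample from the posterior given that round is unusually likely to be the truth.* The parameters are

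$$\Lambda=\lambda^8(1+N\delta),\qquad D=4\lambda^2,\qquad J=\lceil2\lambda DN/\Lambda\rceil,\qquad M=\lambda JD .$$

A *phase* has $D$ rounds, and an *epoch* has $\lambda J$ phases, or $M$ rounds. For large $N$ we have $\Lambda\le N$. Hence $M\le48\lambda^6N/\Lambda$, which gives

$$M\le N,\qquad M\delta\le48/\lambda^2. \tag{3}$$

**Algorithm 1: One Epoch of the Challenger Graph**

```
inc = the first center
for each of the λJ phases do
    wins = 0;  draw j uniformly from {1,...,D}
    for i = 1,...,D do
        predict the round with (P_inc + P̄ + uniform)/3
        let h be the word observed
        if i = j then draw chal with probability proportional to P_chal(h)
        if i > j and P_chal(h) > Λ·P_inc(h) then wins = wins + 1
        inc = next(inc,h)
        if i ≥ j then chal = next(chal,h)
    if wins ≥ 4λ then inc = chal
```

The challenger is drawn using one uniform real number, and is arbitrary if $\bar P(h)=0$. These numbers and the indices $j$ are the algorithm's *coins*. Call a round with truth $c$ and word $h$ *bad* if

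$$P_c(h)>\Lambda\max\{P_{\rm inc}(h),\bar P(h)\}.$$

**Lemma 2.** *The coins can be fixed so that, under every $\tilde P_c$, the expected fraction of bad rounds in an epoch is $O(1/\lambda)$.*

Repeating the epoch with these fixed coins gives a deterministic graph.

**Proposition 2.** *If $\delta\le\lambda^{-9}$, then $G_{\rm KL}(N,\delta,\varepsilon)\le N^{3+o(1)}(1+N\delta)^{(\ln m)/\varepsilon}$.*

## The Covering Number and the Complexity of Belief Tracking

We now build a POMDP on which no graph does substantially better, and then state the main result. The POMDP emits random questions and answers them using a key. The history determines the key, so beliefs are almost point masses. Occasionally the key is replaced by a function of the recent past that a small graph cannot compute. The graph then fails to recover the new key before the next replacement.

Hiding extractor outputs from a bounded memory, and reusing a key against it, are ideas from pseudorandomness and bounded-storage cryptography (Maurer 1992; Nisan and Zuckerman 1996; Lu 2004; Raz 2016). Our additional difficulty is that the key and the answer must together fit in $\log N$ bits. We use two levels: the key generates very short seeds, and the seeds generate long answers. The key then needs only about $\log(1/\delta)$ bits, leaving about $\log(N\delta)$ bits for each answer.

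### The Hard POMDP

We use two published results.

**Fact 1** (strong linear extractors; Trevisan 2001; Raz, Reingold, and Vadhan 2002). *There is $d=O(\log^2\lambda)$ with the following property for large $\lambda$. Whenever $2\lambda^{2/3}\le2j\le L\le\lambda^2$, there is a map $\mathrm{Ext}_j:\{0,1\}^L\times\{0,1\}^d\to\{0,1\}^j$, linear over $\mathbb F_2$ in its first argument, such that $(Y,\mathrm{Ext}_j(X,Y))$ is within TV distance $1/\lambda$ of uniform whenever $X$ has min-entropy at least $2j$ and $Y$ is independent and uniform.*

**Fact 2** (soft covering; Wyner 1975; Han and Verdú 1993). *Fix $0<\eta<1/2$, and let $I_\eta$ be the capacity in bits of the channel that flips a bit with probability $1/2-\eta$. Fix $0<\theta<1/I_\eta$. There are maps $\psi:\{0,1\}^u\to\{0,1\}^{\lfloor\theta u\rfloor}$ such that, for uniform $y$, the channel output on $\psi(y)$ is within TV distance $o(1)$ of uniform as $u\to\infty$.*

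Fix a constant $r$ with $r\log m>2$, and let $0<\delta\le1$. Put

$$\kappa=\lceil\lambda^{2/3}\rceil,\qquad g=\lceil\sqrt\lambda\,\rceil,\qquad\rho=\min\{\delta/2,\,1/\lambda\},$$
$$n=\lceil\log(1/\rho)\rceil+\kappa,\qquad u=\lambda-n-\kappa,\qquad\ell=\lceil ru\rceil .$$

Here $n$, $u$ and $\ell$ are the lengths of keys, answers and questions. We assume $u\ge\kappa$; the other case will be trivial. Note that $gd=o(\kappa)$ and $g\ell/n\to\infty$.

Let $p$ be a prime dividing $m$. The POMDP runs in *cycles*. A cycle starts with a key $k\in\{0,1\}^n$ and seeds $\sigma=(\sigma_1,\dots,\sigma_g)\in(\mathbb F_p^d)^g$, all initially zero. It proceeds as follows.

1. For $i=1,\dots,g$, emit $\ell$ uniform observations. Together with the actions, they form the *question* $X_i\in(A\times Z)^\ell$. Then emit the $u$ bits of the *answer* $y_i=\mathrm{Ext}_u(X_i,\sigma_i)$.
2. Emit a uniform string $Y\in\{0,1\}^d$.
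3. Emit a *flag*, equal to 1 with probability $\rho$ independently of everything else.
4. Write $X=(X_1,\dots,X_g)$. If the flag is 0, keep $k$ and set $\sigma=F_k(X)$. If it is 1, set $k=\mathrm{Ext}_n(X,Y)$ and $\sigma=0$.

For the extractors, we encode each action-observation pair by $m$ bits, and read $\sigma_i$ as a base-$p$ integer modulo $2^d$.

To define $F_k$, map $A\times Z$ onto $\mathbb F_p$ with equal fibers, so that $X$ yields $g\ell$ uniform digits. Let $t$ be the largest even integer with $tn\le g\ell$. The first $tn$ digits are the coefficients of a polynomial $f_X$ of degree less than $t$ over $\mathbb F_{p^n}$. Regard $k\in\{0,1\}^n\subseteq\mathbb F_p^n$ as a field element, and let $F_k(X)$ be the first $gd$ coordinates of $f_X(k)$.

We call this the *exact* POMDP. The *noisy* POMDP, used for squared error, emits $\psi(y_i)$ through the channel of Fact 2 in place of $y_i$.

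**Lemma 3.** *For large $N$, both processes are realized by POMDPs with $|C_{\mathcal R}(\delta)|\le N$ and $|S|\le N^2$.*

### Why Small Graphs Fail

Fix any graph with

$$|V|\le2^{(r\log m-2)u}/\lambda. \tag{4}$$

Over cycles with flag 0 and key $k$, the pairs $x=(\omega,\sigma)$ at cycle boundaries form a Markov chain. Call its kernel $\Pi_k$. Given $x$, the law of the next node does not depend on $k$. Let $\Pi_*$ be the kernel that draws the next node from this law and draws the next seeds independently and uniformly.

Lemma 4 says that one cycle reveals very little about most keys. It uses the moment method for limited independence (Bellare and Rompel 1994).

**Lemma 4.** *For every $x$, $\ \sum_k\chi^2\big(\Pi_k(x,\cdot)\,\|\,\Pi_*(x,\cdot)\big)\le t\,p^{gd}\,|V|^{2/t}=2^{o(\kappa)}$.*

Lemma 5, a relative of the Hellinger chain rule of Jayram (2009), adds up these contributions along the chain that does not involve the key.

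**Lemma 5.** *Let two finite Markov chains have the same initial law and kernels $\Pi\ll\Pi_*$. Their laws over $j$ steps are within TV distance*

$$2\Big(\sum_{i<j}\mathbf E_*\,\chi^2\big(\Pi(x_i,\cdot)\,\|\,\Pi_*(x_i,\cdot)\big)\Big)^{1/2},$$

*where $\mathbf E_*$ refers to the chain with kernel $\Pi_*$.*

Together, the lemmas show that a typical answer looks uniform to the graph.

**Proposition 3.** *Every graph satisfying (4) has KL error at least $\frac{\ln2}{r+1}-o(1)$ on the exact POMDP, and squared error at least $\frac{(1-2\eta)\eta^2\theta}{r+\theta}-o(1)$ on the noisy POMDP.*

Propositions 1, 2 and 3 give the main result.

**Proposition 4.** *Fix $A$, $Z$ and $0<\varepsilon\le1$, and let $C=4+\log m$. For all sufficiently large $N$ and all $0\le\delta\le\varepsilon$,*

$$N^{-C}(1+N\delta)^{\frac{\ln m}{\varepsilon}}\le G_{\rm KL}(N,\delta,\varepsilon)\le N^{C}(1+N\delta)^{\frac{\ln m}{\varepsilon}} .$$

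*If $\varepsilon$ is below an absolute constant, then also, with an absolute constant $C'$,*

$$N^{-1}(1+N\delta)^{(1-C'\varepsilon^{1/3})\frac{\ln m}{2\varepsilon}}\le G_{\rm sq}(N,\delta,\varepsilon)\le N^{C}(1+N\delta)^{\frac{\ln m}{2\varepsilon}} .$$

| Radius $\delta$ | $\log G_{\rm KL}/\log N$, up to $\pm C$ | Construction |
|---|---|---|
| a constant in $(0,\varepsilon]$ | $(\ln m)/\varepsilon$ | window graph |
| $N^{-\alpha}$, $0<\alpha<1$ | $(1-\alpha)(\ln m)/\varepsilon$ | challenger graph |
| at most $1/N$ | $0$ | challenger graph |

Table 1: The three regimes of Proposition 4.

In particular, the $\delta$-accurate graph on $|C_{\mathcal R}(\delta)|$ nodes that Zhang, Littman, and Chen (2012) infer from their Lemma 3 need not exist. There is a constant $\varepsilon_0>0$ such that, even with $\delta=N^{-1/2}$, graphs with $N^{100}$ nodes cannot always reach squared error $\varepsilon_0$. This affects the proof of their learning bound. It does not by itself refute the bound, since a learner need not be a small graph. For $\delta\le1/N$, Proposition 2 recovers their picture on average, with $N^{3+o(1)}$ nodes.

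**Open Problem.** Proposition 4 leaves the fixed polynomial factor undetermined. Do $N^{1+o(1)}$ nodes suffice when $\delta=1/N$?

## Conclusion

This paper makes two contributions. First, it turns any belief cover into a deterministic predictive graph, with no stability assumption on the filter. Second, it shows that the resulting size is optimal up to a fixed power of the covering number. The results are asymptotic in $N$ and concern average prediction under random actions. In that setting, the memory cost of accuracy is set by the covering number multiplied by the radius at which it is measured.

## Appendix

**Proof of Proposition 1.** By induction, each $Q_j$ is a probability law with full support. Hence the supremum $\Delta$ of $\mathrm{KL}(P_b\|Q_j)$, over reachable $b$ and lengths $j\le w$, is finite.

Fix $b$, $j$ and a center $c$ within $\delta$ of $b$. Let $\tau$ be the first $i$ with $P_c(h_{\le i})<P_b(h_{\le i})/\lambda$. By (1),

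$$P_b(\tau\le j)\le\delta/2+P_c(\tau\le j)\le\delta/2+P_b(\tau\le j)/\lambda .$$

If $\tau>j$, the first term of (2) gives $P_b(h)/Q_j(h)\le(w+1)N\lambda$. If $\tau=i\le j$, then $\bar P(h_{<i})\ge P_b(h_{\le i})/(N\lambda)$, so the $i$th term of the sum gives

$$\frac{P_b(h)}{Q_j(h)}\le(w+1)N\lambda m\cdot\frac{P_{b^{h_{\le i}}}(h_{>i})}{Q_{j-i}(h_{>i})}.$$

The belief $b^{h_{\le i}}$ is reachable. Taking logarithms, expectations and the supremum yields

$$\Delta\le\ln\big((w+1)N\lambda m\big)+\frac{\delta/2}{1-1/\lambda}\,\Delta .$$

For $w=O(\lambda)$, it follows that $\Delta\le(1+o(1))(\ln N)/(1-\delta/2)$. The error is at most $\Delta/w$, so some $w=(1+o(1))\frac{\ln N}{(1-\delta/2)\varepsilon}$ suffices. The graph has at most $m^w$ nodes. □

**Proof of Lemma 1.** We use induction on $M$. By (1), $\mathrm{TV}(P_b,P_c)\le\delta$. The laws $P_c$ and $\tilde P_c$ agree on the first word $h$. Given $h$, they continue as $P_{c^h}$ and $\tilde P_{\mathrm{next}(c,h)}$, which are within $(M-1)\delta$. □

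**Proof of Lemma 2.** Fix the starting center and let the coins be random. Call the epoch's data *misleading* if some center, started at some round and advanced by next, has likelihood more than $\Lambda$ times that of the truth in at least $4\lambda$ later rounds of the same phase. For a fixed center and starting round, each such win has conditional probability at most $1/\Lambda$ given the past, by Markov's inequality. By (3), the data are misleading with probability at most

$$MN\binom D{4\lambda}\Lambda^{-4\lambda}\le N^2(D/\Lambda)^{4\lambda}\le N^{-2}.$$

Now fix data that are not misleading. If the incumbent equals the truth at the start of a phase, it is never replaced, and no later round is bad.

Call a phase *bad* if it has more than $4\lambda$ bad rounds. Which of its rounds are bad is determined by the data and the coins of earlier phases. In a bad phase, $j$ is the first bad round with probability $1/D$. Given this, the challenger is the truth $c$ with probability

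$$\frac{P_c(h)}{N\bar P(h)}>\frac\Lambda N .$$

It then wins all remaining bad rounds and becomes the incumbent. So the probability of more than $J$ bad phases is at most $(1-\Lambda/(DN))^J\le e^{-2\lambda}\le N^{-2}$.

Over both data and coins, the probability of more than $J$ bad phases is therefore at most $2N^{-2}$. Summing over the $N$ starting centers, we find one choice of coins for which it is at most $2/N$ from every start. With at most $J$ bad phases, the fraction of bad rounds is at most $J/(\lambda J)+4\lambda/D=2/\lambda$. □

**Proof of Proposition 2.** Fix the coins of Lemma 2. Let $Q$ be the law on an epoch obtained by multiplying the mixtures used in its rounds. The log-likelihood ratio of the truth to the mixture is at most $\ln(3\Lambda)$ in a round that is not bad, and at most $\ln3+w\ln m$ in any round. Hence, for every center $c$,

$$\frac{\mathrm{KL}(\tilde P_c\|Q)}{Mw}\le\frac{\ln(3\Lambda)}w+O(1/\lambda). \tag{5}$$

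Let $b$ be the true belief at the start of an epoch, and let $c$ be within $2\delta$ of it. We compare $P_b$ and $\tilde P_c$ using Lemma 1. Since $0\le-\ln Q\le M(\ln3+w\ln m)$, their expectations of $-\ln Q$ differ by $O(M\delta\cdot Mw)$. By Fano's inequality applied to an optimal coupling, their entropies differ by at most $M\delta\cdot Mw\ln m+\ln2$. By (3) and $M\ge\lambda$, inequality (5) therefore also holds with $P_b$ in place of $\tilde P_c$.

Take $w=\lceil\ln(3\Lambda)/(\varepsilon-\lambda^{-1/2})\rceil$. For large $N$, every epoch then has average error at most $\varepsilon$.

A node records the round number in the epoch, two centers, the win counter and the partial word. The round number determines the current coins. The number of nodes is at most

$$MN^2(D+1)m^w\le N^{3+o(1)}(1+N\delta)^{(\ln m)/\varepsilon}.\qquad\square$$

**Proof of Lemma 3.** A state has a public part and a hidden part. The public part holds the position in the cycle, the last observation, $k$, $\sigma$, a register for the current answer, and a register for $F_k(X)$. Each transition draws the next observation and stores it, and the observation function reveals the stored value. By linearity, both registers are running sums, so no question is stored. The number of public parts is at most

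$$\lambda^{O(1)}\,2^{n+u}\,p^{2gd}=2^{\lambda-\kappa+o(\kappa)}\le N .$$

The hidden part is drawn afresh at the start of each cycle.

- With probability $1-\rho$ it is *idle*. Step 2 then uses fresh random bits, and the flag is 0.
- With probability $\rho$ it holds a uniform $Y$, drawn in advance, and a register that accumulates $\mathrm{Ext}_n(X,Y)$. Step 2 emits this $Y$, the flag is 1, and the register becomes the key.

This realizes the stated process. There are at most $1+2^{d+n}\le N$ hidden parts, since $n\le\lambda-2\kappa$.

The public part is a function of the history. Before the flag, the observations of a cycle have the same law in both cases, whatever the actions. So every reachable belief puts mass $1-\rho$ on a single idle state, and is at $L^1$ distance $2\rho\le\delta$ from that point mass. These point masses form the cover. □

**Proof of Lemma 4.** Fix $x$, and let $\omega'$ be the next node. For nonzero $\xi\in\mathbb F_p^{gd}$, put $e_{k,\xi}=\exp(2\pi\mathrm i\,\xi\cdot F_k(X)/p)$. The joint law of $X$ and $\omega'$ does not depend on $k$. By Parseval's identity,

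$$\chi^2\big(\Pi_k(x,\cdot)\,\|\,\Pi_*(x,\cdot)\big)=\sum_{\omega'}\Pr(\omega')\sum_{\xi\ne0}\big|\mathbf E[e_{k,\xi}\mid\omega']\big|^2 .$$

Fix $\xi$ and a node $\omega'$ of positive probability. Write

$$c_k=\mathbf E[e_{k,\xi}\mid\omega'],\qquad\beta^2=\sum_k|c_k|^2,\qquad W=\sum_k\mathrm{Re}(\bar c_k\,e_{k,\xi}).$$

The values of $f_X$ at distinct points are uniform and $t$-wise independent. Thus the summands of $W$ are $t$-wise independent, have mean zero, and are bounded by $|c_k|$. The moment $\mathbf EW^t$ is the same as under full independence. Convex comparison with random signs and Khintchine's inequality give $\mathbf EW^t\le(t\beta^2)^{t/2}$. Therefore

$$\beta^2=\mathbf E[W\mid\omega']\le\big(\mathbf EW^t/\Pr(\omega')\big)^{1/t}\le\sqrt t\,\beta\,\Pr(\omega')^{-1/t},$$

so $\beta^2\le t\Pr(\omega')^{-2/t}$. Sum over $\xi$ and average over $\omega'$, using $\sum_{\omega'}\Pr(\omega')^{1-2/t}\le|V|^{2/t}$. This gives the inequality.

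Finally, $\log|V|\le\ell\log m$ by (4), and $g\ell/(2n)\le t\le g\ell$. Hence $\log|V|^{2/t}\le4n(\log m)/g=O(\sqrt\lambda)$. This quantity, $gd$ and $\log t$ are all $o(\kappa)$. □

**Proof of Lemma 5.** Let $L_i$ be the likelihood ratio of the two chains after $i$ steps. Under $\Pi_*$ it is a martingale with $L_0=1$. Its next increment has conditional variance $L_i^2\chi_i^2$, where $\chi_i^2$ is the divergence at $x_i$.

Let $\tau$ be the first time that $L_i\ge2$, or $j$ if there is no such time before $j$. Then $\mathbf E_*(L_\tau-1)^2\le4\sum_{i<j}\mathbf E_*\chi_i^2$. Also $(1-L_j)_+\le|L_\tau-1|$, because either $\tau=j$ or the right side is at least 1. The TV distance equals $\mathbf E_*(1-L_j)_+$, so the Cauchy–Schwarz inequality completes the proof. □

**Proof of Proposition 3.** We write $U$ for an independent uniform string of the appropriate length. We first record a consequence of Fact 1. Let $X'$ be uniform on a set of size at least $\lambda|V|2^{2j}$, and let $\omega$ be any random node. Let $Y'$ be independent of $(X',\omega)$, taking each value with probability at most $2^{1-d}$. Then

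$$\mathrm{TV}\big((\omega,Y',\mathrm{Ext}_j(X',Y')),\,(\omega,Y',U)\big)\le3/\lambda. \tag{6}$$

Indeed, nodes of probability below $1/(\lambda|V|)$ have total mass at most $1/\lambda$. Given any other node, $X'$ has min-entropy at least $2j$. The nonuniformity of $Y'$ at most doubles the extractor's error.

Consider any cycle after the first $\lambda/\rho+2$. With probability at least $1-\rho-(1-\rho)^{\lfloor\lambda/\rho\rfloor}=1-o(1)$, the preceding flags end with a 1 followed by $j$ zeros, where $1\le j\le\lambda/\rho$. Condition on any such sequence of preceding flags. This does not change the law of the questions, strings $Y$, actions or channel noise.

*The new key is hidden.* In the last cycle with flag 1, the string $Y$ is independent of the pair consisting of $X$ and the node just before $Y$ is emitted. Also $m^{g\ell}\ge\lambda|V|2^{2n}$, by (4) and $g\ell/n\to\infty$. The node at the end of that cycle is a function of this earlier node, $Y$, and fresh actions. By (6), at a cost of $3/\lambda$ in TV distance, we may take the new key to be uniform and independent of the node at the end of that cycle. The seeds at that moment are zero.

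*The seeds are hidden.* Apply Lemma 5 to $\Pi_k$ and $\Pi_*$ for the next $j$ cycles, and average over $k$. The reference chain does not depend on $k$. By Jensen's inequality and Lemma 4, the average distance is at most

$$2\big(j\,2^{o(\kappa)}\,2^{-n}\big)^{1/2}\le2\big(\lambda\,2^{o(\kappa)-\kappa}\big)^{1/2}=o(1).$$

Since $j\ge1$, at a further cost of $o(1)$ we may take the seeds of the cycle under consideration to be uniform and independent of its starting node.

*The answers are hidden.* Let $\omega$ be the node just after question $X_i$. Under the replacement just made, $\sigma_i$ is independent of $(X_i,\omega)$, because it has not yet affected any observation. Its reduction modulo $2^d$ takes each value with probability at most $2^{1-d}$. By (4), $m^\ell\ge\lambda|V|2^{2u}$. We apply (6) and add the earlier costs. In the actual process, uniformly over $i$ and the cycles considered,

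$$\mathrm{TV}\big((\omega,y_i),(\omega,U)\big)=o(1). \tag{7}$$

The actions taken during the answer are independent of $(\omega,y_i)$.

*KL error.* In the exact POMDP, the history determines $y_i$. The total KL loss during the answer is therefore $-\ln\hat P(y_i)$, where $\hat P(y)$ is the product of the graph's predictions along $y$. Given $\omega$ and the actions, these products sum to at most 1. So at most $2^u/\lambda$ of them exceed $\lambda2^{-u}$. By (7), the loss is at least $u\ln2-\ln\lambda$ with probability $1-o(1)$. A cycle has $g$ answers and $(1+o(1))gu(r+1)$ steps, and all losses are nonnegative. This proves the first bound.

*Squared error.* In the noisy POMDP, fix a step of the answer. Let $\mathcal I$ consist of $\omega$, the answer's actions and its earlier observations. It determines the graph's predictions $q_0$ and $q_1$ for the observations 0 and 1. Let $\pi\in\{1/2-\eta,1/2+\eta\}$ be the true probability of observing 0. By (7) and Fact 2, $\mathbf E[\pi\mid\mathcal I]=\Pr(0\mid\mathcal I)$ is within $o(1)$ of $1/2$ in mean. The expected loss is

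$$\mathbf E\big[\pi(\pi-q_0)^2+(1-\pi)(1-\pi-q_1)^2\big]\ge(1-2\eta)\,\mathbf E\,\mathrm{Var}(\pi\mid\mathcal I)=(1-2\eta)\eta^2-o(1).$$

Answers occupy a fraction $\theta/(r+\theta)-o(1)$ of all steps, which proves the second bound. □

**Proof of Proposition 4.** *Upper bounds.* For $\delta\le\lambda^{-9}$, use Proposition 2. Otherwise $N\le\lambda^9(1+N\delta)$. Since $\delta\le\varepsilon\le1$, we also have $1/(1-\delta/2)\le1+\varepsilon$. Proposition 1 then gives

$$G_{\rm KL}\le N^{\ln m+o(1)}(1+N\delta)^{(\ln m)/\varepsilon}.$$

Both cases are within the stated bound. Pinsker's inequality gives $G_{\rm sq}(N,\delta,\varepsilon)\le G_{\rm KL}(N,\delta,2\varepsilon)$.

*Lower bounds.* Suppose that $r\log m>2$ and that the relevant constant in Proposition 3 exceeds $\varepsilon$. We claim that the corresponding $G$ satisfies

$$G\ge N^{-o(1)}(1+N\delta)^{r\log m-2}. \tag{8}$$

This is trivial for $\delta=0$. For $\delta>0$ we have $\delta/(2\lambda)\le\rho\le\delta/2$, so $N^{-o(1)}N\delta\le2^u\le N\delta$. If $u<\kappa$, then $1+N\delta=N^{o(1)}$ and (8) is again trivial. Otherwise $N\delta\ge1$, and (8) follows from Lemma 3 and Proposition 3.

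For KL error, take $r=(\ln2)/\varepsilon-1-1/\log m$, so that

$$r\log m-2=(\ln m)/\varepsilon-\log m-3 .$$

If this is not positive, the stated lower bound is at most 1 for large $N$. If it is positive, then $(\ln2)/(r+1)>\varepsilon$. The bound follows from (8) and $1+N\delta\le2N$.

For squared error, take

$$\eta=\varepsilon^{1/3},\qquad\theta=\frac{1-\eta}{I_\eta},\qquad r=\frac{(1-3\eta)\eta^2\theta}{\varepsilon}-\theta .$$

The constant in Proposition 3 is then $\varepsilon(1-2\eta)/(1-3\eta)>\varepsilon$. As $\eta\to0$, we have $I_\eta=(1+O(\eta^2))\,2\eta^2/\ln2$. Since $\varepsilon=\eta^3$, we also have $r=(1-4\eta)\eta^2\theta/\varepsilon$. Hence

$$r\log m-2=(1-O(\eta))\frac{\ln m}{2\varepsilon},$$

with an absolute implied constant. This is positive for small $\varepsilon$, and (8) gives the result. □
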